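# Beyond One Independent Copy: A Trichotomy for Approximating the Individual Win Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a patient does better with a treatment than without it is not identifiable. Even and Josse (2025) replace it by a comparison with one independent copy of the patient, drawn with the same covariates. We ask what further copies would bring. We measure a proxy by its regret: its worst-case error, minus that of the best identifiable proxy. For strict hierarchical comparisons, the one-copy estimand has regret 1/8, and no function of a matched pair does better. We then determine the order of the optimal regret with $m$ copies per arm, for general win functions with finitely many rational values. It is either zero, or exactly of order $1/m$, or bounded away from zero, and a combinatorial property of the win function decides which. The plug-in rate $m^{-1/2}$ is never optimal. Hierarchical rules achieve $1/m$, with a constant that does not depend on the number of endpoints, even continuous ones. A margin of clinical relevance on the first of two continuous endpoints destroys convergence altogether.

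## 1 Introduction

The Win Ratio (Pocock et al., 2012) and Generalized Pairwise Comparisons (Buyse, 2010) assess a treatment by scoring treated outcomes against control outcomes. A win function $w(y|y')\in[0,1]$ encodes the clinical priorities. The ideal target compares the two potential outcomes of one patient:
$$\tau_{\rm indiv}=\mathbb E\,[w(Y(1)|Y(0))].$$
These outcomes are never seen together. Comparing two unrelated patients gives an identifiable quantity $\tau_{\rm pop}$, which may point in the opposite direction (Hand, 1992). Even and Josse (2025) propose
$$\tau_\star=\mathbb E\,[w(Y^{(X)}(1)|Y(0))],$$
where $Y^{(X)}(1)$ is an independent copy of $Y(1)$ given the covariates $X$. They argue that $\tau_\star$ is the better proxy for $\tau_{\rm indiv}$, and they estimate it from matched pairs.

This construction need not stop at one copy. A matched set with $m$ treated and $m$ control patients supplies $m$ copies of each potential outcome. Such sets arise from matching several neighbors, or from families and centers whose shared characteristics are never recorded. Is $\tau_\star$ the best use of one copy, and how fast does the best proxy improve with $m$?

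### 1.1 Contributions and outline of the paper

Section 2 defines estimands of order $m$ and their optimal regret $r_m(w)$. Section 3.1 shows that $\tau_\star$ is optimal at order one for strict hierarchical comparisons.

Section 3.2 contains our main result, the classification of $r_m(w)$ (Theorem 2). Its difficult part is Theorem 3: whenever a sharp bound on $\tau_{\rm indiv}$ can be approximated uniformly from matched sets at all, it can be approximated within $O(1/m)$. No smoothness or margin condition is placed on the population.

Section 4 describes the construction. All proofs are in the appendix.

### 1.2 Related works

**Bounds on individual benefit.** For one real outcome, the sharp bounds are due to Makarov (1982), and their covariate-adjusted form to Fan and Park (2010). Ji et al. (2023) and Fava (2024) develop inference for adjusted bounds by learning conditional laws from recorded covariates. We ask what can be known when each covariate value is seen only $2m$ times. Fay et al. (2018) compare the Mann–Whitney parameter with bounds on individual benefit. The inequality in Theorem 1 is an elementary relative of known bounds on the area under a ROC curve through a given point (see Stein, 2022).

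**Polynomial approximation and mixtures.** Reducing the bias of a non-smooth functional by polynomial approximation is classical (Lepski et al., 1999; Cai and Low, 2011). Tian et al. (2017) and Vinayak et al. (2019) show that $m$ Bernoulli draws per unit determine the distribution of success probabilities to order $1/m$. For outcomes with finitely many levels, Jackson's theorem gives the same order, with a constant that grows with the number of levels. For continuous outcomes, the best uniform guarantee we know of is $m^{-1/2}$. Theorem 3 appears to be new even for one continuous endpoint. There, it gives an estimator of the one-sided Kolmogorov–Smirnov distance whose bias is $O(1/m)$ over all pairs of laws.

**Tools from algorithms.** Designing approximating polynomials as if they were algorithms follows Sherstov (2020). The saving we obtain on disjoint subproblems is of the same kind as in his bound for surjectivity. Our elementary procedures imitate amplitude estimation (Brassard et al., 2002) and use Chebyshev polynomials as Nisan and Szegedy (1994) do. We also use the graph unfolding of Kao et al. (2001) and a lattice exchange argument in the style of Topkis (1978).

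## 2 A framework for estimands built from several copies

### 2.1 Definitions and assumptions

**Assumption 1.** The win function takes values in $\{0,1/q,\dots,1\}$ for an integer $q\ge1$. Either the outcome space $\mathcal Y$ is countable, or $\mathcal Y\subset\mathbb R^d$ and $w$ are semialgebraic.

This assumption is in force throughout. Strict wins correspond to $q=1$, and ties scored one half to $q=2$. The second condition only ensures measurability. It covers any rule written with finitely many polynomial inequalities.

A *population* is a law of $(X,Y(0),Y(1))$, with $X$ in any standard Borel space. Let $\mu_x$ and $\nu_x$ be the laws of $Y(1)$ and $Y(0)$ given $X=x$. They are identified under SUTVA, unconfoundedness and positivity.

**Definition 1 (Estimand of order $m$).** For a bounded measurable $h:\mathcal Y^m\times\mathcal Y^m\to\mathbb R$, set
$$\theta_h(\mu,\nu)=\int h\,d\mu^{\otimes m}d\nu^{\otimes m},\qquad \tau_h=\mathbb E\,[\theta_h(\mu_X,\nu_X)].$$

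Thus $\tau_h$ is the expected score of a matched set. Taking $m=1$ and $h=w$ gives $\tau_\star$.

### 2.2 From proxies to regret

Let $L(\mu,\nu)$ and $U(\mu,\nu)$ be the infimum and supremum of $\int w\,d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. The sharp bounds on $\tau_{\rm indiv}$ are
$$\tau_L=\mathbb E\,[L(\mu_X,\nu_X)],\qquad \tau_U=\mathbb E\,[U(\mu_X,\nu_X)].$$
The integrands are universally measurable, and nearly optimal couplings can be selected measurably (Bertsekas and Shreve, 1978, Chapter 7).

Put $\tau_{\rm mid}=(\tau_L+\tau_U)/2$. Over all populations compatible with the observed law, the worst error of a reported value $\tau$ is
$$\tfrac12(\tau_U-\tau_L)+|\tau-\tau_{\rm mid}|.$$
No analysis can avoid the first term. The second is the price of the chosen proxy.

**Definition 2 (Regret).** The regret of an estimand $\tau$ is the supremum of $|\tau-\tau_{\rm mid}|$ over populations. We write $r_m(w)$ for the infimum of the regrets of estimands of order $m$.

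## 3 What matched sets reveal about individual benefit

### 3.1 Optimality of $\tau_\star$ with one copy

**Theorem 1.** *Let $w(y|y')=\mathbf 1\{y\succ y'\}$ for the lexicographic order, and let $D=\tau_U-\tau_L$. In every population,*
$$\tau_L+\tfrac12D^2\le\tau_\star\le\tau_U-\tfrac12D^2,\qquad\text{so that}\qquad|\tau_\star-\tau_{\rm mid}|\le\tfrac12D(1-D)\le\tfrac18 .$$
*If $\mathcal Y$ is infinite, then $r_1(w)=1/8$, and $\tau_{\rm pop}$ has regret at least $1/2$.*

This gives a precise sense in which $\tau_\star$ is the right proxy. In the worst case, $\tau_{\rm pop}$ is no better than the constant $1/2$.

### 3.2 A trichotomy with several copies

The rate is governed by whether a score can depend on being paired with exactly the right partner.

**Definition 3 (Diagonals).** Outcomes $y_1,\dots,y_k,y'_1,\dots,y'_k$ form an *upper diagonal* of size $k$ if
$$\min_i w(y_i|y'_i)>\max_{i\ne j}w(y_i|y'_j).$$
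Any pair counts as a diagonal of size 1. A *lower diagonal* is an upper diagonal of $1-w$.

Call $w$ *additive* if $w(y|y')=f(y)+g(y')$ for some $f,g$. An additive function has no diagonal of size 2.

**Theorem 2 (Trichotomy).** *Exactly one of the following holds.*

1. *$w$ is additive, and $r_m(w)=0$ for all $m$.*
2. *$w$ is not additive, and its upper and lower diagonals have size at most some $\beta<\infty$. Then for all $m\ge1$,*
$$\frac{c}{qm}\le r_m(w)\le\frac{C(q,\beta)}{m},$$
*where $c>0$ is an absolute constant.*
3. *$w$ has upper or lower diagonals of every size, and $r_m(w)\ge 1/(4q)$ for all $m$.*

The upper bound comes from approximating each end of the identified interval separately.

**Theorem 3 (Recovering a sharp bound).** *Suppose the upper diagonals of $w$ have size at most $\beta$. For every $m\ge1$ there is a score $h$ of order $m$, with $|h|\le4e^{2m}$, such that in every population*
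$$|\tau_h-\tau_U|\le C(q,\beta)/m .$$
*If upper diagonals of every size exist, every estimand of every order has worst-case error at least $1/(2q)$ for $\tau_U$. The same statements hold for lower diagonals and $\tau_L$.*

The obvious score is the best average win over all one-to-one pairings within the matched set. Its worst-case bias is of order $m^{-1/2}$ already for binary outcomes.

**Example 1 (Hierarchical rules).** Suppose $w$ is nondecreasing in $y$ for some total order. If $y_1\preceq y_2$, then $w(y_1|y_1')\le w(y_2|y_1')$ and $w(y_2|y_2')\ge w(y_1|y_2')$. So there is no diagonal of size 2. This covers lexicographic rules with ties scored 0 or 1/2, and allows a margin on the last endpoint. One absolute constant serves for all these rules.

**Example 2 (A margin on the first endpoint).** On $\mathbb R^2$, let the first endpoint decide when the difference exceeds $\delta>0$ in absolute value, and the second decide otherwise. Take $0<u_1<\dots<u_k<\delta$, take $\gamma>0$ smaller than all the gaps, and set
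$$y_i=(u_i-\delta,\,-u_i+\gamma),\qquad y'_j=(u_j,\,-u_j).$$
Then $y_i$ loses on the first endpoint if $i<j$, loses on the second if $i>j$, and wins if $i=j$. This rule is in case 3, however small the margin.

**Example 3 (Improvement on every endpoint).** On $\mathbb R^d$ with $d\ge2$, let $w=1$ if $y$ exceeds $y'$ in all coordinates, and $w=0$ otherwise. The points $y'_i=(i,-i,0,\dots,0)$ and $y_i=y'_i+(\frac12,\dots,\frac12)$ form upper diagonals of every size.

In a lower diagonal, two pairs cannot fail on the same coordinate $a$, since this would give $y_{ia}\le y'_{ia}<y_{ja}\le y'_{ja}<y_{ia}$. So lower diagonals have size at most $d$. Thus $\tau_L$ is recoverable at rate $1/m$ in every dimension, while $\tau_U$ is not uniformly recoverable.

**Remark 1 (Identification and estimation).** Averaging $h$ over $n$ independent matched sets estimates $\tau_U$ with root mean squared error at most $C/m+4e^{2m}/\sqrt n$. This is $O(1/m)$ when $m\le\frac15\log n$. The rate $1/m$ also requires $m=O(\log n)$ in the Bernoulli mixture problem (Vinayak et al., 2019). Our constants are very large: the theorem describes the information in matched sets, and we do not propose this $h$ for routine use.

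## 4 Construction via power series

### 4.1 From couplings to independent sets

Let $G$ be a bipartite graph on $V=V_1\sqcup V_0$. A set of vertices is *independent* if it contains no edge. An *induced matching* is a set of disjoint edges whose endpoints span no other edge. For a finitely supported nonnegative measure $\rho$ on $V$, let $\alpha(\rho)$ be the largest mass of an independent set.

**Lemma 1.** *Let $V_1,V_0$ be copies of $\mathcal Y\times\{1,\dots,q\}$. Join $(y,a)\in V_1$ to $(y',a')\in V_0$ when $q\,w(y|y')\ge a+a'-1$. For finitely supported $\mu,\nu$, give these vertices the masses $\mu(y)/(2q)$ and $\nu(y')/(2q)$. The resulting probability measure $\rho$ satisfies*
$$U(\mu,\nu)=2-2\alpha(\rho).$$
*If upper diagonals have size at most $\beta$, induced matchings have at most $q^2\beta$ edges.*

It remains to approximate $\alpha(\rho)$ by a polynomial of degree $m$ in $\rho$.

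### 4.2 Procedures and their cost

**Definition 4.** A *procedure* assigns a probability law $P_\rho$ on a set of outputs to every finitely supported nonnegative $\rho$, of any total mass. It comes with an expansion
$$P_\rho=\sum_{\ell\ge0}\int P_\ell(v_1,\dots,v_\ell)\,d\rho^{\otimes\ell},$$
where each $P_\ell(v)$ is a finitely supported signed measure on the outputs. With $\|\cdot\|$ the $\ell^1$ norm, its *majorant* is
$$|P|(\rho)=\sum_{\ell\ge0}\int\|P_\ell(v)\|\,d\rho^{\otimes\ell}.$$
It has *cost* $c$ if $|P|(\rho)\le\exp\{c(1+\sqrt{\rho(V)})\}$ for all $\rho$.

Procedures are a way to build power series while reasoning with probabilities. A series of cost $c$ can be truncated at degree $3c$ with error exponentially small in $c$.

**Proposition 1.** *For every $b\ge0$ there is $A_b<\infty$ with the following property. Let $G$ be a bipartite graph whose induced matchings have at most $b$ edges, and let $\varepsilon>0$. There is a procedure of cost $A_b/\varepsilon$ whose outputs are independent sets $I$, such that whenever $\rho(V)\le1$,*
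$$P_\rho\{\rho(I)\ge\alpha(\rho)-\varepsilon\}\ge3/4 .$$

Here is the idea of the proof. We reduce the problem to choosing the best of $N$ disjoint subproblems, where the relevant one has mass $O(1/N)$. After rescaling, each needs about $N$ times less accuracy. Because of the square root in Definition 4, running $k$ of them multiplies their cost by about $\sqrt{kN}$. Running all $N$ would gain nothing. However, the best one can be selected by a polynomial whose terms each involve only $k=O(\sqrt N\log N)$ of them. The recursion therefore contracts, and no logarithmic factor is lost.

## 5 Conclusion and open directions

The estimand $\tau_\star$ is the first member of a hierarchy indexed by the number of copies, and it is optimal at that level for strict hierarchical comparisons. For a non-additive rule, further copies reduce the optimal regret at rate $1/m$ or fail to drive it to zero. Rules that look clinically similar can fall on different sides of this divide.

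We have not determined the limit of $m\,r_m(w)$ for a continuous endpoint, if it exists, or the right dependence on $\beta$. Win functions with a continuum of values are also outside our classification.

## A Proof: reductions

### A.1 Finite supports suffice

**Lemma 2.** *Let $\pi$ be a coupling of $\mu,\nu$. Let $\hat\mu,\hat\nu$ be the empirical marginals of $n$ independent pairs drawn from $\pi$. Then*
$$L(\mu,\nu)\le\mathbb E L(\hat\mu,\hat\nu)\le\int w\,d\pi\le\mathbb E U(\hat\mu,\hat\nu)\le U(\mu,\nu).$$
*For bounded $h$, $\mathbb E\theta_h(\hat\mu,\hat\nu)\to\theta_h(\mu,\nu)$ as $n\to\infty$.*

*Proof.* The empirical law of the pairs is a coupling of $\hat\mu,\hat\nu$, which gives the inner inequalities. An optimal coupling of $\hat\mu,\hat\nu$ can be taken to be a permutation. Its expectation is a coupling of $\mu,\nu$, which gives the outer inequalities.

Finally, $\theta_h(\hat\mu,\hat\nu)$ is an average over $2m$-tuples of indices. Tuples of distinct indices have expectation $\theta_h(\mu,\nu)$, and their proportion tends to one. ∎

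### A.2 Proof of Lemma 1

Restrict everything to the supports. By linear programming duality and total unimodularity (Egerváry's theorem), $qU$ is the minimum of $\int f\,d\mu+\int g\,d\nu$ over $f,g$ with values in $\{0,\dots,q\}$ and $f(y)+g(y')\ge q\,w(y|y')$.

For feasible $f,g$, the vertices with $a>f(y)$ in $V_1$ and those with $a'>g(y')$ in $V_0$ form an independent set. Its mass is $1-(\int f\,d\mu+\int g\,d\nu)/(2q)$.

Conversely, given an independent set, let $f(y)+1$ be the least $a$ for which it contains $(y,a)\in V_1$, with $f(y)=q$ if there is none. Define $g$ likewise. Then $f,g$ are feasible, and the associated set contains the given one. Hence $\alpha=1-U/2$.

An induced matching with more than $q^2\beta$ edges has $\beta+1$ edges with the same labels $(a,a')$. Their outcomes form an upper diagonal. ∎

## B Proof: one copy (Theorem 1)

**The inequality.** First let $\mu,\nu$ be uniform on lists of $n$ outcomes. Sort the treated list increasingly, and let $g_i$ be the number of controls beaten by its $i$th entry. The sets of beaten controls are nested, so the deficiency form of Hall's theorem gives
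$$nL=\max_i(g_i-i+1),\qquad nU=n+\min_i(g_i-i).$$

Put $\phi(u)=g_i/n-u$ on $((i-1)/n,i/n]$, and extend $\phi$ with period 1. Then $\sup\phi=L$, $\inf\phi=U-1$ and $\theta_w=\frac12+\int_0^1\phi$. Moreover, $\phi(u)+u$ is nondecreasing on $\mathbb R$.

Let $s=\sup\phi-\inf\phi=1-(U-L)\le1$. For $t\in[0,1]$ we have $\phi(u+t)\ge\max\{\phi(u)-t,\inf\phi\}$. Integrating in $t$ and letting $\phi(u)$ approach its supremum gives $\int_0^1\phi\ge\inf\phi+s^2/2$. Moving backwards from a near-minimum gives $\int_0^1\phi\le\sup\phi-s^2/2$. These two bounds read
$$L+\tfrac12(U-L)^2\le\theta_w\le U-\tfrac12(U-L)^2. \tag{1}$$

The right side is concave in $(L,U)$ and nondecreasing in $U$. So Lemma 2, with $\pi$ nearly optimal for $L$, extends the upper bound to all $\mu,\nu$. The left side is convex and nondecreasing in $L$, and taking $\pi$ nearly optimal for $U$ extends the lower bound. Averaging (1) over $X$ and applying Jensen's inequality proves the claim.

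**Optimality.** Fix a bounded $h$ of order one and $\delta>0$. By Ramsey's theorem, there is an infinite set of outcomes on which $h(y,y')$ is within $\delta$ of a constant $h_+$ when $y\succ y'$, and of a constant $h_-$ when $y\prec y'$.

Take $16n$ of these outcomes in increasing order. Assign them to the treated (T) and control (C) lists according to the word
$$\mathrm T^{3n}\,\mathrm C^{4n}\,(\mathrm{TC})^{4n}\,\mathrm T^{n}.$$
The formulas above give $L=1/8$, $U=5/8$ and $\theta_w=\frac12-\frac1{32n}$. Exchanging the arms gives $L=3/8$, $U=7/8$ and $\theta_w=\frac12+\frac1{32n}$.

In both cases $\theta_h$ is within $\delta+O(1/n)$ of $(h_++h_-)/2$, while the midpoints are $3/8$ and $5/8$. Hence the regret of $\tau_h$ is at least $1/8$.

**The population estimand.** Take $y_1\prec\dots\prec y_{2n}$ and $X$ uniform on $\{1,\dots,n\}$. Set $Y(0)=y_{2X-1}$ and $Y(1)=y_{2X}$. Then $\tau_{\rm mid}=1$ and $\tau_{\rm pop}=(n+1)/(2n)$. ∎

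## C Proof: the additive case and the lower bounds

**Additive rules.** Here $\int w\,d\pi$ is the same for all couplings, so $\tau_\star=\tau_{\rm mid}$.

**Non-additive rules.** There are outcomes for which
$$\gamma=w(y_1|y_1')-w(y_1|y_0')-w(y_0|y_1')+w(y_0|y_0')$$
is nonzero, and then $|\gamma|\ge1/q$. Take $X$ constant, $\mu=p\delta_{y_1}+(1-p)\delta_{y_0}$ and $\nu=p\delta_{y_1'}+(1-p)\delta_{y_0'}$.

The value of a coupling is an affine function of $p$ plus $\gamma\,\pi(y_1,y_1')$. The mass $\pi(y_1,y_1')$ ranges over $[(2p-1)_+,p]$. So $\tau_{\rm mid}$ is an affine function of $p$ plus $\gamma|2p-1|/4$, whereas $\tau_h$ is a polynomial of degree at most $2m$ in $p$.

By Bernstein (1914), there is $c_0>0$ such that every polynomial of degree at most $n$, with $n\ge1$, differs from $|t|$ by at least $c_0/n$ somewhere on $[-1,1]$. Hence $r_m(w)\ge c_0/(8qm)$.

**Unbounded diagonals.** Replacing $w$ by $1-w$ if needed, suppose upper diagonals of every size exist. By Ramsey's theorem, for every $M$ there is one of size $2M$ on which $w(y_i|y_j')$ is constant for $i<j$ and constant for $i>j$. Call the two constants $a_-\le a_+$. The diagonal values are at least $a_++1/q$. Consider two populations.

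- In the first, $X$ is constant, and $\mu,\nu$ are uniform on the two lists. Then $\tau_U\ge a_++1/q$ and $\tau_L\ge a_-$.
- In the second, $X$ is uniform on $\{0,1\}^M$. The law $\mu_X$ is uniform on $(y_{2t-X_t})_{t\le M}$, and $\nu_X$ is uniform on $(y'_{2t-1+X_t})_{t\le M}$. No diagonal pair can occur, so $\tau_U\le a_+$. Coupling block $t$ cyclically with block $t+1$ or $t-1$ gives $\tau_L\le a_-+1/M$.

In both populations, the $2m$ members of a matched set fall in independent uniform blocks $\{2t-1,2t\}$. Given that these blocks are distinct, the positions within them are independent and uniform in both. The two laws of the matched set are therefore within total variation distance $2m^2/M$.

For fixed bounded $h$, the difference between the two values of $\tau_h$ thus tends to zero as $M\to\infty$. The values of $\tau_U$ differ by at least $1/q$, and the midpoints by at least $1/(2q)-1/(2M)$. This proves the negative statements of Theorems 2 and 3. ∎

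## D Proof: the upper bounds

### D.1 Elementary procedures

**Composition.** Run a procedure $P$, then a procedure $Q^o$ chosen according to its output $o$. Multiplying the expansions and applying the triangle inequality shows that the result has majorant at most $|P|(\rho)\sup_o|Q^o|(\rho)$. So costs add. Randomization and computation that do not involve $\rho$ are free.

A procedure for the subgraph induced on $S$ may be run on $\rho|_S/\eta$. This multiplies $P_\ell$ by $\eta^{-\ell}\mathbf 1_{S^\ell}$, and the majorant becomes $|P|(\rho|_S/\eta)$.

**Lemma 3 (Sampling and weighing).**

1. *There is a procedure of cost 2 with law $\tilde\rho=\lambda\rho+(1-\lambda\rho(V))\delta_*$, where $*$ is an extra symbol and $\lambda\in[\frac12,1]$ whenever $\rho(V)\le1$.*
2. *For $S\subset V$, $\varepsilon>0$ and $\delta\in(0,1)$, there is a procedure of cost $4\pi/(\varepsilon\delta)$ with finitely many outputs in $[0,1]$. If $\rho(S)\le1$, its output is within $\varepsilon$ of $\rho(S)$ with probability at least $1-\delta$.*

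*Proof.* (1) With $s=\rho(V)$, take $\lambda=\sin^2(\sqrt s)/s$. This is a power series in $s$, and the majorant is $\cosh(2\sqrt s)$.

(2) Let $\xi=2/(\varepsilon\delta)$ and $t=\xi\sqrt{\rho(S)}$. For $n\in\mathbb Z$ put
$$a_n(t)=\int_{-1/2}^{1/2}e^{2\pi i(t-n)u}\,du=\frac{\sin\pi(t-n)}{\pi(t-n)}.$$
By Parseval's identity, $\sum_n a_n(t)^2=1$. Draw $n$ with probability $a_n(t)^2$, and output $\min(1,n^2/\xi^2)$.

The probability that $|n-t|>1/\delta$ is at most $2\pi^{-2}(\delta^2+\delta)\le\delta$. Outside this event, the error is at most $2/(\delta\xi)=\varepsilon$.

By Parseval's identity again, the coefficient of $t^\ell$ in $(a_n(t))_n$ has $\ell^2$ norm at most $\pi^\ell/\ell!$. By Cauchy–Schwarz, the coefficient of $t^\ell$ in $(a_n(t)^2)_n$ has $\ell^1$ norm at most $(2\pi)^\ell/\ell!$. The law of $n^2$ is even in $t$, so it is a power series in $\rho(S)$. Its majorant is at most $e^{2\pi t}$. ∎

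**Lemma 4 (Selection).** *For $N\ge2$ there are $k_N=O(\sqrt N\log N)$ and $W_N<\infty$ with the following property. Let $P^1,\dots,P^N$ be procedures whose outputs carry real scores. One can run them independently and return one of their outputs, of highest score with probability at least $0.99$, by a procedure with majorant at most*
$$W_N\max_{|T|\le k_N}\prod_{i\in T}|P^i|(\rho).$$

*Proof.* The Chebyshev polynomial $T_n$ is bounded by 1 on $[-1,1]$, and $T_n(1+1/N)\ge\frac12(1+\sqrt{2/N})^n$. Choose $n=O(\sqrt N\log N)$ so that this is at least $10\sqrt N$. Let $\varphi(r)$ be the multiple of $T_n(1+(1-r)/N)^2$ whose values on $\{0,\dots,N-1\}$ sum to one. Then $\varphi(0)\ge0.99$.

Order the outputs $o_1,\dots,o_N$ by score, breaking ties by index. The ranks $R_i=\sum_{j\ne i}\mathbf 1\{o_j\text{ beats }o_i\}$ form a permutation of $0,\dots,N-1$. Return $o_i$ with probability $\varphi(R_i)$. The resulting law is
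$$\sum_i\int\varphi(R_i)\,\delta_{o_i}\prod_j dP^j_\rho(o_j).$$

Expand each $\varphi(R_i)$ into monomials in the indicators. Each term involves at most $k_N=2n+1$ outputs. The other outputs integrate to one, because every $P_\rho^j$ is a probability law. Substitute the expansions of the remaining procedures only. The bound follows, with $W_N$ the sum of the absolute coefficients of all the monomials. ∎

**Boosting.** If Proposition 1 holds for $b$, its failure probability can be lowered to any $\delta>0$ at cost $C(b,\delta)/\varepsilon$. Run it $r=\lceil\log_4(2/\delta)\rceil$ times with accuracy $\varepsilon/2$. Weigh each output to within $\varepsilon/4$ with failure probability $\delta/(2r)$, and keep the one with the largest measured weight.

### D.2 Maximal independent sets

Write $\Gamma(\cdot)$ for neighborhoods, and $\mathcal I$ for the family of inclusion-maximal independent sets. Any independent set $F$ has a canonical *completion* in $\mathcal I$: take $B=V_0\setminus\Gamma(F\cap V_1)$, together with $V_1\setminus\Gamma(B)$.

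Set $I\le I'$ if $I\cap V_1\subset I'$, or equivalently $I'\cap V_0\subset I$. This makes $\mathcal I$ a lattice with a least and a greatest element. We use four facts that follow from the definitions.

- The join $I\vee I'$ contains $(I\cup I')\cap V_1$ and $I\cap I'\cap V_0$. The same holds for the meet with the sides exchanged.
- For $J\le J'$, the interval $[J,J']$ consists of the members of $\mathcal I$ that contain $J\cap J'$. They all lie inside $J\cup J'$. No edge joins $J\cap J'$ to $J\cup J'$.
- The members of an interval that contain a given vertex form an interval, or there are none.
- Along a chain, each vertex changes membership at most once. So the symmetric differences of consecutive members are disjoint.

Suppose induced matchings have at most $b$ edges. Then $\mathcal I$ has VC dimension at most $2b$. Otherwise it would shatter vertices $x_1,\dots,x_{b+1}$ on one side. A member that omits only $x_i$ among these contains a neighbor $z_i$ of $x_i$, by maximality. The edges $x_iz_i$ would form an induced matching.

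The sets $J\triangle J'$ therefore also have VC dimension bounded in terms of $b$. By Vapnik and Chervonenkis (1971), for each $\gamma>0$ there is a sample size $K(b,\gamma)$ with this property: for any finitely supported probability measure, with probability at least $0.98$, the empirical measure is within $\gamma$ of it on all members of $\mathcal I$ and all their symmetric differences.

### D.3 Splitting into disjoint subproblems

**Lemma 5.** *Suppose Proposition 1 holds for $b-1$, and the induced matchings of $G$ have at most $b$ edges. Let $\eta,\varepsilon\in(0,1)$ and $N=\lceil9/\eta\rceil$. There is a procedure of cost $C(b,\eta)/\varepsilon$ whose outputs are chains $J_0\le\dots\le J_N$ in $\mathcal I$. If $\rho(V)\le1$, then with probability at least $0.9$ there are $i$ and $I\in[J_{i-1},J_i]$ with*
$$\rho(J_{i-1}\triangle J_i)\le\eta,\qquad\rho(I)\ge\alpha(\rho)-\varepsilon .$$

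*Proof.* Set
$$t=K(b,\eta/4),\qquad\delta=\min\Big\{\frac\eta4,\frac1{300t}\Big\},\qquad K=K(b,\delta),\qquad\kappa=\frac{\delta\varepsilon}{t}.$$
Regard $*$ as an isolated vertex of $\rho$-mass zero. It belongs to every member of $\mathcal I$.

**Cells.** Draw $K$ points from $\tilde\rho$ by Lemma 3, and let $\hat\rho$ be their empirical measure. Treat repeated points as separate copies, and choose a maximum matching of the sampled graph. Its edges and the unmatched points partition the sample into *cells*.

By König's theorem, there are $K\max_{I\in\mathcal I}\hat\rho(I)$ cells. An independent set $I$ meets exactly $K\hat\rho(I)$ of them.

With probability at least $0.98$, $\hat\rho$ approximates $\tilde\rho$ within $\delta$ as in Section D.2. On $\mathcal I$, $\tilde\rho$ equals $\lambda\rho$ plus a constant. So on this event,
$$\text{every }I\in\mathcal I\text{ with }\rho(I)\ge\alpha(\rho)-\delta\text{ misses at most }3\delta K\text{ cells.} \tag{2}$$

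**Rounds.** Maintain a list of intervals, initially $\mathcal I$ alone. In each of $t$ rounds, draw a fresh uniform point of the sample and take its cell. Replace every interval $[J,J']$ as follows, discarding empty results.

If the cell is a single point $z$, keep the members of $[J,J']$ that contain $z$.

If the cell is an edge $uv$, with $u\in V_1$ and $v\in V_0$, put
$$S=(J\triangle J')\setminus(\Gamma(u)\cup\Gamma(v)).$$
Any induced matching in $S$ stays induced when $uv$ is added, so it has at most $b-1$ edges. Run the boosted procedure for $b-1$ on $S$, with accuracy $\kappa$ and failure probability $1/(50t)$. Let $E$ be its output. Let $H\in[J,J']$ be the completion of the independent set $F=E\cup(J\cap J')$. Replace $[J,J']$ by the two intervals
$$\{I\in[J,H]:v\in I\},\qquad\{I\in[H,J']:u\in I\}.$$

At every stage, the top of each interval is at most the bottom of the next. There are at most $2^t$ calls in total, so the cost is $C(b,\eta)/\varepsilon$.

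**One round loses little.** Suppose $I\in[J,J']$ meets the drawn cell, and the call for $[J,J']$, if there is one, succeeds. We show that some new interval contains a set of mass at least $\rho(I)-\kappa$. For a single-point cell, $I$ itself survives. For an edge with $u\in I$, define
$$F^+=\big((I\cup F)\cap V_1\big)\cup\big(I\cap F\cap V_0\big),\qquad F^-=\big(I\cap F\cap V_1\big)\cup\big((I\cup F)\cap V_0\big).$$
Both sets are independent, and $\rho(F^+)+\rho(F^-)=\rho(I)+\rho(F)$.

A vertex of $F^-\setminus(J\cap J')$ lies in $E$ or in $I\cap V_0$. In the second case it avoids $\Gamma(u)$ because $u\in I$, and it avoids $\Gamma(v)\subset V_1$. So in both cases it lies in $S$. Since $E$ is $\kappa$-optimal in $S$, we get $\rho(F^-)\le\rho(F)+\kappa$. Hence
$$\rho(I\vee H)\ge\rho(F^+)\ge\rho(I)-\kappa .$$
The set $I\vee H$ lies in $[H,J']$ and contains $u$, as required. If $v\in I$, the symmetric argument applies to $I\wedge H$.

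**A nearly optimal set survives.** Start from an optimal member of $\mathcal I$, and follow it through these replacements. Its total loss is at most $t\kappa\le\min(\delta,\varepsilon)$. The current set is determined before the next point is drawn. By (2), it misses the next cell with probability at most $6\delta$. Given (2), the probability of a miss or a failed call along the way is therefore at most $6\delta t+0.02\le0.04$.

**The surviving intervals are light.** Let $[J,J']$ be in the final list. Each drawn cell has a vertex in $J\cap J'$, and the partner of that vertex, if any, is in neither $J$ nor $J'$. So $J\triangle J'$ contains none of the $t$ drawn points. Given the sample, these points are independent draws from $\hat\rho$. By the choice of $t$, with probability at least $0.98$, every final interval has $\hat\rho(J\triangle J')\le\eta/4$.

**Merging.** The endpoints of the final intervals, together with the two extremes of $\mathcal I$, form a chain. Give each step the $\hat\rho$-mass of its symmetric difference. These masses sum to at most one.

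Merge consecutive steps greedily into runs of mass at most $\eta/4$, leaving any heavier step as a run of its own. Two consecutive runs have total mass above $\eta/4$, so there are at most $8/\eta+1\le N$ runs. Output their endpoints, repeating the last one if needed.

With probability at least $0.92$, the surviving set lies in a run of $\hat\rho$-mass at most $\eta/4$, and the approximation of $\tilde\rho$ holds. That run has $\tilde\rho$-mass at most $\eta/2$, and so $\rho$-mass at most $\eta$. ∎

### D.4 Proof of Proposition 1

We use induction on $b$. If $b=0$, the graph has no edge, and we output $V$.

Let $b\ge1$. Since $k_N=O(\sqrt N\log N)$, we can fix an absolute constant $\eta\le1/8$ such that $N=\lceil9/\eta\rceil$ satisfies $k_N\eta\le1/256$.

For $\varepsilon\ge1$, output the empty set at no cost. For $\varepsilon<1$, we use a second induction, on $\lceil\log_2(1/\varepsilon)\rceil$, over all graphs at once. So assume the claim, with a constant $A$ fixed below, at accuracy $\varepsilon'=\varepsilon/(4\eta)\ge2\varepsilon$.

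**The procedure.** Apply Lemma 5 with accuracy $\varepsilon/4$, and put $S_i=J_{i-1}\triangle J_i$. Define $P^i$ in three steps.

1. Run the procedure of accuracy $\varepsilon'$ twice on the subgraph $S_i$, with input $\rho|_{S_i}/\eta$.
2. Add $J_{i-1}\cap J_i$ to each result. This gives two independent sets of $G$.
3. Weigh both to within $\varepsilon/4$, each with failure probability $1/(200N)$. Output the one with the larger measured weight, scored by that weight.

Apply Lemma 4 to $P^1,\dots,P^N$.

**Accuracy.** Let $\rho(V)\le1$. The splitting fails with probability at most $0.1$. If it succeeds, the good index has input mass at most one, so its two runs both fail with probability at most $1/16$. The weighings together fail with probability at most $0.01$, as does the selection. The total is below $1/4$.

Outside these events, splitting loses at most $\varepsilon/4$, the recursive call at most $\eta\varepsilon'=\varepsilon/4$, and the comparison of measured weights at most $\varepsilon/2$.

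**Cost.** Now let $\rho$ have any mass $s$. For an absolute constant $C$,
$$\log|P^i|(\rho)\le\frac{8\eta A}{\varepsilon}\Big(1+\sqrt{\rho(S_i)/\eta}\Big)+\frac C\varepsilon(1+\sqrt s).$$
For every possible chain, the sets $S_i$ are disjoint. So Cauchy–Schwarz gives $\sum_{i\in T}\sqrt{\rho(S_i)}\le\sqrt{k_Ns}$ whenever $|T|\le k_N$. Summed over $T$, the terms involving $A$ are at most
$$\frac{8A}{\varepsilon}\Big(k_N\eta+\sqrt{k_N\eta}\,\sqrt s\Big)\le\frac{A}{2\varepsilon}(1+\sqrt s).$$
The splitting, the weighings and the factor $W_N$ add a cost of at most $C_b/\varepsilon$, where $C_b$ depends only on $b$. Taking $A=2C_b$ closes both inductions. ∎

### D.5 Proof of the upper bounds in Theorems 2 and 3

Use the graph of Lemma 1, with $b=q^2\beta$, and let $\rho(V)\le1$. Proposition 1, followed by one weighing, estimates $\alpha=\alpha(\rho)$ within $\varepsilon$ with probability at least $2/3$, at cost $O_b(1/\varepsilon)$.

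**From probability to expectation.** Let $i_*\ge0$ be least with $2^{i_*}\varepsilon\ge1$. For $0\le i<i_*$, let $a_i$ be the median of $O(i+1)$ independent estimates of accuracy $2^i\varepsilon$. By Hoeffding's inequality, we can ensure $\mathbb P(|a_i-\alpha|>2^i\varepsilon)\le4^{-i}$. Since $\sum_i(i+1)2^{-i}<\infty$, the total cost is at most $B/\varepsilon$, with $B>0$ depending only on $b$.

Set $z_{i_*}=0$. Going down in $i$, let $z_i$ be the projection of $a_i$ onto $[z_{i+1}-2^{i+1}\varepsilon,\,z_{i+1}+2^{i+1}\varepsilon]$. Until a median fails, $|z_i-\alpha|\le2^i\varepsilon$. If the largest failing index is $i$, then
$$|z_0-\alpha|\le2^{i+1}\varepsilon+\sum_{j\le i}2^{j+1}\varepsilon\le6\cdot2^i\varepsilon.$$
Let $Z$ be $z_0$ clipped to $[0,1]$. Then $\mathbb E|Z-\alpha|\le\varepsilon+6\varepsilon\sum_i2^{-i}\le13\varepsilon$.

**Truncation.** Choose $\varepsilon=3B/m$, so that the procedure $P$ producing $Z$ has cost $m/3$. Write
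$$\mathbb E_\rho Z=\sum_{\ell\ge0}\int f_\ell\,d\rho^{\otimes\ell},\qquad|f_\ell(v)|\le\|P_\ell(v)\|.$$
For a finitely supported probability measure $\rho$,
$$\sum_{\ell>m}\int|f_\ell|\,d\rho^{\otimes\ell}\le4^{-m}|P|(4\rho)\le(e/4)^m .$$

Replace each $f_\ell$ by its symmetrization, which leaves its integral unchanged. Evaluating the majorant at $\ell^{-1}\sum_j\delta_{v_j}$, or at the zero measure when $\ell=0$, gives
$$|f_\ell(v)|\le\frac{\ell^\ell}{\ell!}\,e^{2m/3}\le e^{\ell+2m/3}.$$

**Measurability.** Make all finite choices by fixed rules. The construction has finitely many steps. Every vertex set it uses is defined by a first-order formula in the two sides and the adjacency relation, with sampled vertices as parameters. So each $f_\ell$ is a finite linear combination of indicators of sets defined by such formulas. These sets are measurable under Assumption 1: trivially in the countable case, and by the Tarski–Seidenberg theorem otherwise.

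**The score.** Given $(y_j,y_j')_{j\le m}$, choose $v_j$ independently and uniformly among the $2q$ vertices $(y_j,a)\in V_1$ and $(y_j',a)\in V_0$. Let $h$ be the average over these choices of
$$2-2\sum_{\ell\le m}f_\ell(v_1,\dots,v_\ell).$$
Then $|h|\le4e^{2m}$. Under $\mu^{\otimes m}\otimes\nu^{\otimes m}$, the $v_j$ are independent with law $\rho$. So Lemma 1 gives, for all finitely supported $\mu,\nu$,
$$|\theta_h(\mu,\nu)-U(\mu,\nu)|\le\frac{78B}{m}+2\Big(\frac e4\Big)^m\le\frac{C(q,\beta)}m .$$

Lemma 2, with $\pi$ nearly optimal for $U$, extends this bound to all $\mu,\nu$. Averaging over $X$ proves Theorem 3 for $\tau_U$, and applying it to $1-w$ gives the result for $\tau_L$. The average of the two scores gives the upper bound in Theorem 2. ∎
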